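# Information on a coupling in decoupled marginal data: dimension-free bounds for any number of marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal data are often produced by breaking up $n$ records with $K$ attributes and reporting each attribute separately. We determine, up to constants, how much dependence survives. Let $p_S$ be the joint density of the attributes in $S$ relative to the product of their marginals. We show that one plus the relative entropy between the decoupled data and $K$ independent samples is comparable to $n\sum_{|S|\ge2}\mathbb E\log(1+p_S/n^{|S|-1})$. The lower bound holds for every coupling. The upper bound requires a positive *phase gap*, which excludes approximate Abelian relations among the attributes. The constants depend only on $K$ and the gap, and not on the sample size or the spaces. For couplings that vary with $n$ and have gap bounded below, we obtain a necessary and sufficient condition for consistent detection of dependence. For a fixed coupling we obtain such a condition with no assumption, which extends the theorem of Bai–Hsing and Jiao–Wu–Xu from two marginals to any number.

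## 1. Introduction

A statistical agency may release a small sample of complete records together with one-variable summaries of a much larger population. Kim, Kim and Park [14] call these *coupled data* and *marginal data*. They combine the two by an optimal transport projection, and they ask whether marginal data can improve inference on the relationships among variables.

The answer depends on what marginal data contain. In [14] they come from complete records whose links have been erased, and the simulations generate them in this way. The limit theory there treats the $K$ columns as independent samples. These models differ, because the columns describe the same individuals. Under independence, marginal data inform us only about the marginals. After decoupling, they may also inform us about the coupling.

For two columns this is the *broken sample* problem [6, 7]. Bai and Hsing [2] proved that dependence cannot be detected consistently when the $\chi^2$-information is finite and the maximal correlation is less than one. Harchaoui, Liu and Pal [11] proved a related contiguity theorem. Jiao, Wu and Xu [12] proved the converse that Bai and Hsing had conjectured. They also treated laws that depend on $n$, with moment conditions for their tests. Gong, Wu and Xu [9] study an unknown linear dependence between two samples.

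With more columns, Wang and Hu [19] study recovery of the hidden links, and [5] quantifies the attenuation of higher-order interactions in finite tables for fixed laws. We are not aware of an earlier finite-sample characterization for $K\ge3$ on general spaces.

Two obstacles appear when $K\ge3$. The second moment of the likelihood ratio, on which the impossibility results of [2, 12] rest, can grow exponentially even for a fixed positive density on bits. Also, a relation such as $Z_1+Z_2+Z_3=0 \pmod q$ survives decoupling although no pair of variables reveals it.

### 1.1. Overview of Our Approach

Let $\pi$ be a probability measure on a product $\mathcal X_1\times\dots\times\mathcal X_K$ of Polish spaces. Write $\boldsymbol\mu=(\mu^1,\dots,\mu^K)$ for its marginals and $\rho=\mu^1\otimes\dots\otimes\mu^K$. Draw $n$ i.i.d. records and keep only the $K$ empirical marginals $\boldsymbol\mu_n$. Let $P_n$ be the law of $\boldsymbol\mu_n$ when the records have law $\pi$, and $Q_n$ its law when they have law $\rho$. Thus $\mathrm{KL}(P_n\|Q_n)$ is the total correlation among the decoupled columns.

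For $S\subseteq[K]$, let $p_S$ be the density of the marginal $\pi_S$ with respect to $\mu^S=\bigotimes_{i\in S}\mu^i$. We set $p_S=\infty$ on a $\mu^S$-null set carrying the singular part. Define
$$
\mathcal J_n=n\sum_{|S|\ge2}\mathbb E_\pi\log\Big(1+\frac{p_S}{n^{|S|-1}}\Big),\qquad
\mathcal R_n=n\sum_{|S|\ge2}\mathbb E_\pi\frac{p_S}{p_S+n^{|S|-1}},
$$
where the last fraction is $1$ if $p_S=\infty$. Informally, $p_S/n^{|S|-1}$ is the odds that $|S|$ given entries came from one record rather than from $|S|$ different records.

A *phase* is a function $\chi(z)=\prod_i\chi_i(z_i)$ with each $\chi_i$ measurable, complex and of modulus one. The *phase gap* $\gamma(\pi)$ is the largest $\gamma\in[0,1]$ such that
$$
\operatorname{Var}_\pi\Big(\prod_i\chi_i(Z_i)\Big)\ge\gamma\sum_i\operatorname{Var}_{\mu^i}(\chi_i)\quad\text{for every phase.}
$$
It is a quantitative form of the absence of Abelian embeddings, a notion of Bhangale, Khot and Minzer [4]. For $K=2$ it is comparable to one minus the maximal correlation.

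Our contributions are the following.

(i) We prove $1+\mathrm{KL}(P_n\|Q_n)\asymp\mathcal J_n$ for every $n$, with constants depending only on $K$ and a positive lower bound for $\gamma(\pi)$ (Theorem 3.1).

(ii) For laws that depend on $n$, with $K$ fixed and gap bounded below, dependence is consistently detectable exactly when $\mathcal R_n\to\infty$ (Corollary 3.2). The gap condition cannot be dropped (Example 5.3).

(iii) For a fixed law, we characterize detectability and bounded information with no gap condition (Theorem 3.4).

The upper bound starts from independent columns. It adds records from $\pi$ quickly while removing the independent records slowly, so that the entropy dissipated by the first operation pays for the second. To compare the two rates, we construct a random phase from the law of the data and apply the gap inequality to it.

### 1.2. Organization

Section 2 gives background and notation, and Section 3 states the main results. Section 4 proves the bounds for finite supports, to which the general case reduces. Section 5 gives examples and Section 6 concludes. Two deferred proofs are in Appendices A and B.

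## 2. Preliminaries

### 2.1. Review: Broken Samples

The smallest sum of the two error probabilities for testing $P_n$ against $Q_n$ is $1-\mathrm{TV}(P_n,Q_n)$. Dependence is *consistently detectable* if this tends to zero. As in [2, 12], the test may depend on $\pi$. For $K=2$ and fixed $\pi$, [12, Theorem 2] states that this happens if and only if $\chi^2(\pi\|\rho)=\infty$ or the maximal correlation equals one.

Decoupled data form a random walk on multisets, with one record per step. Entropy increments are a classical way to obtain approximate invariance of a random walk [13]. Our random phase uses the Bargmann representation [3], in the spirit of coherent-state proofs of the quantum de Finetti theorem [15]. Abelian obstructions also govern the number of transversals of group tables [8].

### 2.2. Notation

We write $\Pi(\boldsymbol\mu)$ for the set of couplings of $\boldsymbol\mu$. Constants $C$ and $O(\cdot)$ depend only on $K$ unless stated otherwise. We also use $\mathcal J_N$ and $\mathcal R_N$ for real $N>0$. Jensen's inequality gives $\frac12\le\mathcal R_n\le\mathcal J_n$ for $n\ge1$.

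For a phase, put $V(\chi)=\sum_i\operatorname{Var}(\chi_i)$. Each $\chi_i$ is within $(2\operatorname{Var}\chi_i)^{1/2}$ of a unimodular constant in $L^2$. Hence, for all $\pi,\sigma\in\Pi(\boldsymbol\mu)$,
$$
\|\chi-1\|_{L^2(\sigma)}\le\|\chi-1\|_{L^2(\pi)}+2\sqrt{2KV(\chi)}.\tag{2.1}
$$

When the spaces are finite, let $\mathcal X$ be their disjoint union. Write $\mu(x)=\mu^i(x)$ for $x\in\mathcal X_i$, and discard symbols of mass zero. Records, lists of symbols and marginal data are identified with their count vectors in $\mathbb N^{\mathcal X}$. Then $P_n=\pi^{*n}$ and $Q_n=\rho^{*n}$.

**Lemma 2.1 (Discretization).** *Take refining finite partitions of each $\mathcal X_i$ that generate its Borel sets, and replace every symbol by its cell. The resulting values of $\mathrm{KL}(P_n\|Q_n)$, $\mathrm{TV}(P_n,Q_n)$, $\mathcal J_n$ and $\mathcal R_n$ increase to their values for $\pi$. Each discretized law has gap at least $\gamma(\pi)$.*

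*Proof.* Represent the data by a table with independently shuffled columns. The functions $p\log(1+p/N)$ and $p^2/(p+N)$ are convex. So all four quantities are sums of $f$-divergences, up to additive constants. Such divergences increase to their limit along generating filtrations [16]. Finally, a phase of the discretized law is a phase of $\pi$. ∎

## 3. Main results

### 3.1. Information in marginal data

For $\gamma\in(0,1]$, put $\Gamma(\gamma)=\big(\gamma^{-1}\log(e/\gamma)\big)^{K-1}$.

**Theorem 3.1 (Dimension-free bounds).** *For every $K\ge2$ there is $C=C(K)$ such that the following hold for every $\pi$ and every $n\ge1$.*

*(i) Without any assumption,*
$$
\mathcal J_n\le C\big(1+\mathrm{KL}(P_n\|Q_n)\big),\qquad 1-\mathrm{TV}(P_n,Q_n)\le C/\mathcal R_n.
$$

*(ii) If $\gamma(\pi)>0$ and $\Gamma=\Gamma(\gamma(\pi))$, then*
$$
\mathrm{KL}(P_n\|Q_n)\le C\,\Gamma\mathcal J_n.
$$
*If in addition $C\,\Gamma\mathcal R_n\le n$, then $1-\mathrm{TV}(P_n,Q_n)\ge e^{-C\Gamma\mathcal R_n}$.*

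*Proof.* By Lemma 2.1 we may assume that the spaces are finite. Part (i) is Proposition 4.1. By (2.1) and the definition of the gap,
$$
\|\chi-1\|^2_{L^2(\rho)}\le\frac{16K}{\gamma(\pi)}\|\chi-1\|^2_{L^2(\pi)}.
$$
Part (ii) is therefore Proposition 4.3 with $\sigma=\rho$, for which $\alpha=1$ and $D_*=0$. ∎

**Corollary 3.2 (Detection for varying laws).** *Fix $K$, and let the spaces and the law $\pi=\pi^{(n)}$ depend on $n$, with $\inf_n\gamma(\pi^{(n)})>0$. Dependence is consistently detectable if and only if $\mathcal R_n\to\infty$.*

*Proof.* Part (i) gives sufficiency. Along a subsequence on which $\mathcal R_n$ is bounded, part (ii) eventually bounds $1-\mathrm{TV}$ away from zero. ∎

*Remark 3.3 (Failure of the second moment).* Let $K=3$ and let each $\mu^i$ be Bernoulli$(s)$ with $s<1/4$. Let $\pi$ be the average of $\rho$ and the diagonal coupling. The all-ones table alone contributes at least $(4s)^{-n}$ to $\mathbb E_{Q_n}(dP_n/dQ_n)^2$. Yet the gap is positive by Example 5.1, so $\mathrm{KL}(P_n\|Q_n)$ is bounded.

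### 3.2. A fixed coupling

We say that $\pi$ has an *additive relation* if $\sum_if_i(Z_i)=0$ $\pi$-almost surely for some centered real $f_i\in L^2(\mu^i)$, not all zero.

**Theorem 3.4 (Dichotomy).** *Let $K\ge2$ and let $\pi$ be any fixed law.*

*(i) Dependence is consistently detectable if and only if $\pi$ has an additive relation or $\mathcal R_n\to\infty$.*

*(ii) We have $\sup_n\mathrm{KL}(P_n\|Q_n)<\infty$ if and only if $\pi$ has no additive relation and*
$$
\mathbb E_\pi p_S<\infty\ \text{ for }|S|=2,\qquad \sup_{s>0}s^{1/(|S|-1)}\pi(p_S>s)<\infty\ \text{ for }|S|\ge3.\tag{3.1}
$$

*Proof.* Given an additive relation, the sum of the $f_i$ over all entries vanishes under $P_n$. Under $Q_n$ it vanishes with probability tending to zero, by the central limit theorem. So $\mathrm{TV}\to1$, and hence $\mathrm{KL}\to\infty$. If $\mathcal R_n\to\infty$, Theorem 3.1(i) gives $\mathrm{TV}\to1$.

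Now suppose that there is no additive relation and that $\mathcal R_n$ is bounded along a subsequence. A singular part of mass $s$ would give $\mathcal R_n\ge ns$, so $\pi\ll\rho$. Monotone convergence gives $p_S\in L^2(\mu^S)$ for $|S|=2$. Lemma B.1 then supplies a measure $\sigma$ for Proposition 4.3. Apply that proposition along partitions refining the boxes of $\sigma$, and use Lemma 2.1. With constants depending on $\pi$, we get $\mathrm{KL}\le C\mathcal J_n$ for all $n$, and $1-\mathrm{TV}\ge1/C$ eventually along the subsequence. This proves (i).

For (ii), by Theorem 3.1(i) it remains to show that (3.1) is equivalent to $\sup_n\mathcal J_n<\infty$. For pairs this is monotone convergence. For $k=|S|\ge3$ it follows from
$$
(\log2)\,\pi(p_S>n^{k-1})\le\mathbb E_\pi\log\Big(1+\frac{p_S}{n^{k-1}}\Big)=\int_0^\infty\frac{\pi(p_S>s)}{s+n^{k-1}}\,ds.\qquad∎
$$

### 3.3. Consequences for the extension of coupling

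Let $\pi_m$ be the empirical measure of $m$ coupled records from $\pi$, drawn independently of the marginal data. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\pi_m,\boldsymbol\mu_n)$ with decoupled and with independent columns.

**Corollary 3.5.** *Let $\gamma\in(0,1]$.*

*(i) If $\gamma(\pi)\ge\gamma$, every event $E$ satisfies $\mathbb P(E)\log(1/\mathbb Q(E))\le C\,\Gamma(\gamma)\mathcal J_n+\log2$.*

*(ii) If $\pi$ is drawn from a prior on $\{\pi\in\Pi(\boldsymbol\mu):\gamma(\pi)\ge\gamma\}$, then $I(\pi;\boldsymbol\mu_n\mid\pi_m)\le C\,\Gamma(\gamma)\,\mathbb E\mathcal J_n$.*

*Proof.* Part (i) is data processing, since $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{KL}(P_n\|Q_n)$. For (ii), the two samples are independent given $\pi$, and $Q_n$ does not depend on $\pi$. Hence $I(\pi;\boldsymbol\mu_n\mid\pi_m)\le I(\pi;\boldsymbol\mu_n)\le\mathbb E\,\mathrm{KL}(P_n\|Q_n)$. ∎

*Remark 3.6 (Statistical interpretation).* If $\pi\ll\rho$, then $\mathcal J_n\le\sum_{|S|\ge2}n^{2-|S|}\|p_S\|_2^2$. Suppose that these norms are bounded and that the gap is bounded below. Every rate in probability proved for independent columns then holds for decoupled columns. Once the marginals are known, marginal data of any size add only a bounded amount of information on the coupling. Limit laws need not transfer, because the empirical marginals are correlated under $P_n$.

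## 4. Lower and upper bounds: finite support case

Throughout this section the spaces are finite.

### 4.1. The lower bounds

**Proposition 4.1.** *The inequalities of Theorem 3.1(i) hold.*

For nonempty $A\subseteq[K]$, define
$$
e_A=\frac{p_A}{n^{|A|-1}},\qquad c_A=\sum_{\mathcal P}\prod_{B\in\mathcal P}e_B,\qquad g_A=\frac{e_A}{c_A},
$$
where $\mathcal P$ runs over the partitions of $A$. Put $c_\emptyset=1$, $c=c_{[K]}$, $g=g_{[K]}$ and $\delta=\mathbb E_\pi(1-1/c)$. Since $e_{\{i\}}=1$,
$$
1+\max_{|B|\ge2}e_B\le c\le\prod_{|B|\ge2}(1+e_B).
$$
It follows that $2^{-K}\mathcal R_n\le n\delta\le\mathcal R_n$, so $1/n\le C\delta$. Also $g_A\le e_A/(1+e_A)\le1-1/c$ for $|A|\ge2$.

For $\emptyset\ne A\subseteq A'$ we have $c_{A'}\ge c_Ac_{A'\setminus A}$. Hence every function $\varphi\ge0$ of $z_{A'}$ satisfies
$$
n^{|A'\setminus A|}\int g_{A'}\,c_{A'\setminus A}\,\varphi\,d\mu^{A'\setminus A}\le g_A\,\mathbb E_\pi[\varphi\mid Z_A].\tag{4.1}
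$$

**Lemma 4.2.** *Let $n'\in\{n-1,n\}$, and let $Z,Z^1,\dots,Z^{n'}$ be i.i.d. with law $\vartheta\in\{\pi,\rho\}$. For $A\neq\emptyset$ put*
$$
W_A(z_A)=\sum_{(j_i)\in[n']^{A^c}}g\big(z_A,(Z_i^{j_i})_{i\notin A}\big).
$$
*Then $\mathbb E\big(W_A(Z_A)-\mathbf 1_{\{|A|=1\}}\big)^2\le C\delta$. Moreover,*
$$
\mathbb EW_{\{i\}}(x)=\mathbb E_\pi[c^*/c\mid Z_i=x]+O(1/n),
$$
*where $c^*=c_{[K]\setminus\{i\}}$ if $\vartheta=\pi$, and $c^*=1$ if $\vartheta=\rho$.*

*Proof.* Group the terms by the partition $\mathcal P$ of $A^c$ into columns with equal indices. There are $n^{|\mathcal P|}(1+O(1/n))$ terms of each type, and at most $n^{|\mathcal P|}$. Their arguments have density $\prod_{B\in\mathcal P}p_B$ if $\vartheta=\pi$, and density $1$ if $\vartheta=\rho$. This gives the formula for the mean.

In both cases, $n^{|\mathcal P|}$ times this density is at most $n^{|A^c|}c_{A^c}$. The same holds for a partition of any other set of columns in place of $A^c$. By (4.1), $\mathbb EW_A(z_A)\le Cg_A(z_A)$.

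The terms of type $\mathcal P$ form a U-statistic whose kernel $h$ takes one record for each block. For $\mathcal Q\subseteq\mathcal P$, let $h_{\mathcal Q}$ be the conditional expectation of $h$ given the records assigned to $\mathcal Q$. Counting pairs of terms with shared records bounds the variance by
$$
C\sum_{\mathcal Q\ne\emptyset}n^{2|\mathcal P|-|\mathcal Q|}\,\mathbb Eh_{\mathcal Q}^2.
$$
Let $A'$ be the union of $A$ and the blocks of $\mathcal Q$. By (4.1), $n^{|\mathcal P|-|\mathcal Q|}h_{\mathcal Q}\le g_{A'}$. A second use of (4.1) gives $n^{|\mathcal Q|}\mathbb Eg_{A'}^2\le g_A\mathbb E_\pi[g_{A'}\mid Z_A]$. Since $|A'|\ge2$,
$$
\operatorname{Var}W_A(z_A)\le C\,g_A(z_A)\,\mathbb E_\pi[1-1/c\mid Z_A=z_A].
$$

For $|A|=1$, combine this with the mean formula and $1\le c^*\le c$. For $|A|\ge2$ we get $\mathbb EW_A(z_A)^2\le Cg_A(z_A)$. The claim follows because $\mathbb E_\pi g_A\le\delta$ and $\mathbb E_\rho g_A\le1/n$. ∎

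*Proof of Proposition 4.1.* **Step 1: a test.** The statistic
$$
W=\sum_{j_1,\dots,j_K\le n}g(Z_1^{j_1},\dots,Z_K^{j_K})
$$
depends only on the marginal data. Grouping terms as above, its mean is $n+O(1)$ under $P_n$ and $n(1-\delta)$ under $Q_n$. The terms that use record $n$ sum to $\sum_{A\ne\emptyset}W_A(Z^n_A)$, with $n'=n-1$. The Efron–Stein inequality and Lemma 4.2 give, under both laws,
$$
\operatorname{Var}W\le n\,\mathbb E\Big(\sum_{A\ne\emptyset}W_A(Z_A^n)-K\Big)^2\le Cn\delta.
$$
Chebyshev's inequality yields $1-\mathrm{TV}\le C/\mathcal R_n$.

**Step 2: $\mathcal R_n\le C(1+\mathrm{KL})$.** Let $\eta_{-i}$ be the marginal data without column $i$. The entries of column $i$ are independent, and their order is uniform given all the marginal data. Therefore
$$
\mathrm{KL}(P_n\|Q_n)\ge I(Z_i^1,\dots,Z_i^n;\eta_{-i})\ge n\,I(Z_i^n;\eta_{-i}).\tag{4.2}
$$

Let $F(x,\eta_{-i})=\sum_yg(x,y)-1$, where $y$ runs over the $n^{K-1}$ ways to choose one entry from each other column. Under the joint law of $(Z_i^n,\eta_{-i})$, we have $F=\sum_{A\ni i}W_A(Z_A^n)-1$ with $n'=n-1$. Its mean is $\mathbb EW/n-1=O(1/n)$. Under the product of the two laws, Lemma 4.2 with $n'=n$ gives mean $-\mathbb E_\pi(1-c_{[K]\setminus\{i\}}/c)+O(1/n)$. Under both laws, $\mathbb EF^2\le C\delta$.

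Every partition other than the one into singletons has some $i$ in a larger block. So $\sum_i(c-c_{[K]\setminus\{i\}})\ge c-1$, and for some $i$ the two means differ by at least $\delta/K-C/n$. For any two laws, Cauchy–Schwarz gives
$$
\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2\ge\frac{(\mathbb E_PF-\mathbb E_QF)^2}{2(\mathbb E_PF^2+\mathbb E_QF^2)}.
$$
With (4.2), this proves the claim.

**Step 3: the logarithm.** Write $e=e_{[K]}$ and
$$
G(x,\eta_{-1})=\sum_y\frac{e(x,y)\mathbf 1_{\{e(x,y)\ge1\}}}{c_{[K]\setminus\{1\}}(y)}.
$$
Under the product law, $\mathbb EG\le\pi(e\ge1)\le2\delta$. Under the joint law, the term from record $n$ gives $\log(1+G)\ge\log_+e(Z^n)-\log c_{[K]\setminus\{1\}}(Z^n)$. Apply the variational formula for relative entropy to $\log(1+G)$. With (4.2) and $\log(1+e)\le\log_+e+2e/(1+e)$, we obtain
$$
n\,\mathbb E_\pi\log(1+e_{[K]})\le\mathrm{KL}(P_n\|Q_n)+4\mathcal R_n+n\sum_{B\subsetneq[K],\,|B|\ge2}\mathbb E_\pi\log(1+e_B).
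$$
The same holds with any $S$ in place of $[K]$, since deleting columns decreases both $\mathrm{KL}$ and $\mathcal R_n$. Induction on $|S|$ and Step 2 finish the proof. ∎

### 4.2. The upper bounds

We allow a more general starting measure than $\rho$, which Theorem 3.4 needs. A *box mixture* is a measure $\sigma=\sum_l\alpha_l\sigma_l\in\Pi(\boldsymbol\mu)$, where $\sigma_l$ is $\rho$ conditioned on a product set and all weights satisfy $\alpha_l\ge\alpha>0$. Each side of each box has measure at least $\alpha$, so $d\sigma/d\rho\le\alpha^{-K}$. Here and in Appendix A, constants depend only on $K$ and $\alpha$.

**Proposition 4.3.** *Let $\sigma$ be a box mixture and let $\gamma\in(0,1]$. Suppose that*
$$
\gamma\int|\chi-1|^2d\sigma\le\int|\chi-1|^2d\pi\quad\text{for every phase }\chi.\tag{4.3}
$$
*Put $D_*=\sup_M\mathrm{KL}(\sigma^{*M}\|\rho^{*M})$ and $\Gamma=\Gamma(\gamma)$. Then $\mathrm{KL}(P_n\|Q_n)\le C(D_*+\Gamma\mathcal J_n)$. If $C\,\Gamma\mathcal R_n\le n$, then $1-\mathrm{TV}(P_n,Q_n)\ge e^{-C(D_*+\Gamma\mathcal R_n)}$.*

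For a finite measure $\theta$ on records, let $\mathrm{CP}(\theta)$ be the law of the marginal data of a Poisson process with intensity $\theta$. Given $P=\mathrm{CP}(\theta)$ and $N>0$, put $\psi=\sqrt P\in\ell^2(\mathbb N^{\mathcal X})$. Define commuting operators
$$
(a_xf)(\eta)=\sqrt{\frac{\eta_x+1}{N\mu(x)}}\;f(\eta+x),\qquad a_\xi=\prod_{x\in\xi}a_x\quad\text{for a list }\xi.
$$
We regard $P^\xi=(a_\xi\psi)^2$ as a finite measure. Differentiating the generating function $\exp\sum_z\theta(z)(s^z-1)$ gives
$$
P^\xi=P*\sum_{\mathcal P}\ \mathop{*}_{B\in\mathcal P}\theta^{\xi_B},\qquad
\theta^{\xi_B}(y)=\frac{\theta(\xi_B,y)}{N^{|B|}\prod_{x\in\xi_B}\mu(x)}.\tag{4.4}
$$
Here $\mathcal P$ runs over partitions of the list, and $y$ completes $\xi_B$ to a record. The measure $\theta^{\xi_B}$ is zero if $\xi_B$ has two entries in one column.

Fix a real $n_0>0$, to be chosen later. Call a record *good* if $p_S\le n_0^{|S|-1}$ for all $|S|\ge2$. Let $\pi_g$ be the restriction of $\pi$ to good records, and set
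$$
\beta=(\mathcal R_{n_0}+1)/n_0.
$$
The mass of $\pi-\pi_g$ is at most $2\beta$. In the next two lemmas we assume (4.3) and
$$
\beta\le\tfrac1{100},\qquad\theta=t\pi_g+u\sigma\ \text{ with }t,u>0,\qquad N=t+u\ge n_0.\tag{4.5}
$$
For a measure $\lambda$ on records, write $\mathcal E(\lambda)=\int\|a_z\psi-\psi\|^2d\lambda(z)$. The following comparison is the main step. It is proved in Appendix A.

**Lemma 4.4 (Comparison).** *We have*
$$
\int\big|\|a_z\psi\|^2-1\big|\,d(\pi_g+\sigma)\le C\beta,\qquad\mathcal E(\sigma)\le C\gamma^{-1}\big(\mathcal E(\pi_g)+\beta\big).
$$

**Lemma 4.5 (Entropy flow).** *Let $D(t,u)=\mathrm{KL}(\mathrm{CP}(\theta)\|\mathrm{CP}(N\rho))$. There is $C_0=C_0(K,\alpha)\ge1$ such that*
$$
\partial_tD\le C\beta-\mathcal E(\pi_g),\qquad-\partial_uD\le C_0\gamma^{-1}\log(eN/u)\,\big(\mathcal E(\pi_g)+\beta\big).
$$

*Proof.* If $\eta$ has $M$ entries in each column, then $\mathrm{CP}(N\rho)(\eta)=e^{-N}N^MM!^{K-1}\mu^\eta/\eta!$. Also $\partial P(\eta)/\partial\theta(z)=P(\eta-z)-P(\eta)$. Treat $\theta$ and $N$ as separate variables, and write $|\theta|$ for the mass of $\theta$. For $\theta(z)>0$,
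$$
\frac{\partial D}{\partial\theta(z)}=\mathbb E_P\log r_z-(K-1)\,\mathbb E\log\frac{M+1}N,\qquad\frac{\partial D}{\partial N}=1-\frac{|\theta|}N,\tag{4.6}
$$
where $r_z=P^z/P$ and $M\sim\mathrm{Poi}(|\theta|)$. The Poisson tails justify termwise differentiation. They also make $D$ continuous up to $t=0$ and $u=0$.

We have $(1-2\beta)N\le|\theta|\le N$. Jensen's inequality and $\mathbb E(M+1)^{-1}\le1/|\theta|$ give $\log|\theta|\le\mathbb E\log(M+1)\le\log(|\theta|+1)$. Thus all terms of (4.6) other than $\mathbb E_P\log r_z$ are $O(\beta)$. With $\Phi(r)=2(\sqrt r-1)-\log r\ge0$,
$$
\mathbb E_P\log r_z=\|a_z\psi\|^2-1-\|a_z\psi-\psi\|^2-\mathbb E_P\Phi(r_z).\tag{4.7}
$$
Integrating against $\pi_g$ and using Lemma 4.4 gives the first inequality.

For the second, we bound $r_z$ below when $z$ lies in the box of $\sigma_l$. The one-block partition and the partition into singletons in (4.4) give, respectively,
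$$
P^z\ge u\alpha N^{-K}P,\qquad P^z\ge(u\alpha/N)^K\,P*\sigma_l^{*(K-1)}.\tag{4.8}
$$
Put $r_0=\frac14\alpha^K(u/N)^{2K}$. If $u\le\sqrt N$, the first bound gives $r_z\ge r_0$.

Suppose $u>\sqrt N$. Let $M_l\sim\mathrm{Poi}(u\alpha_l)$ count the records drawn from $\sigma_l$, and put
$$
\Xi=M_l(M_l-1)\cdots(M_l-K+2)/(u\alpha_l)^{K-1}.
$$
Then $P*\sigma_l^{*(K-1)}=\mathbb E[\Xi\mid\eta]\,P$. By Markov's inequality and the Poisson lower tail,
$$
P(r_z<r_0)\le P\big(\mathbb E[\Xi\mid\eta]<\tfrac14\big)\le2\Pr(\Xi<\tfrac12)\le Ce^{-\sqrt N/C}.
$$
On this event, the first bound in (4.8) gives $\Phi(r_z)\le C\log N$.

For $r\ge r_0$ we have $\Phi(r)\le C\log(e/r_0)(\sqrt r-1)^2$. In both ranges of $u$, therefore,
$$
\mathbb E_P\Phi(r_z)\le C\log(eN/u)\,\|a_z\psi-\psi\|^2+C/N.
$$
Integrate (4.7) against $\sigma$ and apply Lemma 4.4. ∎

**Lemma 4.6 (One more record).** *Let $\vartheta\le\kappa\pi$ be a probability measure, and put $D_M=\mathrm{KL}(\vartheta^{*M}\|\rho^{*M})$. Then*
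$$
D_M-D_{M-1}\le K\log\kappa+\sum_{|S|\ge2}\mathbb E_\vartheta\log\big(1+p_S/M^{|S|-1}\big).
$$

*Proof.* Let $L_M=\vartheta^{*M}/\rho^{*M}$. For independent $\eta\sim\vartheta^{*(M-1)}$ and $Z\sim\vartheta$, Jensen's inequality in $\eta$ gives
$$
D_M-D_{M-1}=\mathbb E\log\frac{L_M(\eta+Z)}{L_{M-1}(\eta)}\le\mathbb E\log\sum_{\eta'}\rho^{*(M-1)}(\eta')L_M(\eta'+Z).
$$
The last sum is the density, relative to $\rho$, of the first row of the shuffled table. Decompose according to which entries of that row share a record. This bounds the density by
$$
\kappa^K\sum_{\mathcal P}\prod_{B\in\mathcal P}\frac{p_B}{M^{|B|-1}}\le\kappa^K\prod_{|S|\ge2}\Big(1+\frac{p_S}{M^{|S|-1}}\Big).\qquad∎
$$

*Proof of Proposition 4.3.* Choose $\tau\in(0,1/8]$ with $C_0\gamma^{-1}\tau\log(e^2/\tau)=1/2$, and set $n_0=\tau n$. Then $1/\tau\le C\gamma^{-1}\log(e/\gamma)$, and
$$
n\beta\le3\tau^{1-K}\mathcal R_n\le C\,\Gamma\mathcal R_n.\tag{4.9}
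$$

Suppose first that $\beta>1/100$. Lemma 4.6 with $\vartheta=\pi$ gives
$$
\mathrm{KL}(P_n\|Q_n)\le\mathcal J_n+C\sum_{M\le n}\log(n/M)\le\mathcal J_n+Cn\beta.
$$
By (4.9), the hypothesis of the total variation bound excludes this case. We may therefore assume $\beta\le1/100$, which also gives $n\ge800$.

**Step 1: removing $\sigma$.** Let $u$ decrease from $n_0$ to $0$, and set
$$
t=\int_u^{n_0}C_0\gamma^{-1}\log(en/v)\,dv.
$$
Along this path $t$ increases from $0$ to $n/2$, and $N$ increases from $n_0$ to $n/2$. By Lemma 4.5,
$$
\frac{dD}{dt}\le C\beta-\mathcal E(\pi_g)+\big(\mathcal E(\pi_g)+\beta\big)\le C\beta.
$$
The initial value of $D$ is at most $D_*$. Hence
$$
\mathrm{KL}\big(\mathrm{CP}(\tfrac n2\pi_g)\,\|\,\mathrm{CP}(\tfrac n2\rho)\big)\le D_*+Cn\beta.\tag{4.10}
$$

**Step 2: restoring the other records.** Keep $N=n/2$, and move $\theta$ linearly from $N\pi_g$ to $N\pi$. By Jensen's inequality and (4.4),
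$$
\mathbb E_P\log r_z\le\log\|a_z\psi\|^2\le\sum_{|S|\ge2}\log\big(1+p_S(z)/N^{|S|-1}\big).
$$
Since $\mathcal J_{n/2}\le C\mathcal J_n$, formula (4.6) gives
$$
\mathrm{KL}\big(\mathrm{CP}(\tfrac n2\pi)\,\|\,\mathrm{CP}(\tfrac n2\rho)\big)\le D_*+Cn\beta+C\mathcal J_n.\tag{4.11}
$$

**Step 3: fixed sample size.** Let $\bar\pi$ be $\pi_g$ normalized to mass one. By the chain rule, the left sides of (4.10) and (4.11) are at least $\mathbb ED_M$, for $\vartheta=\bar\pi$ and $\vartheta=\pi$ respectively. Here $M$ is Poisson and lies in $[n/8,n]$ with probability at least $1/2$. So for some $M$ in this interval, $D_M$ is at most twice the corresponding right side.

Apply Lemma 4.6 from that $M$ up to $n$. Each increment is at most $C\beta$ for $\bar\pi$, and at most $C\mathcal J_n/n$ for $\pi$. We obtain
$$
\mathrm{KL}(\bar\pi^{*n}\|Q_n)\le C(D_*+n\beta),\qquad\mathrm{KL}(P_n\|Q_n)\le C(D_*+n\beta+\mathcal J_n).
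$$
Finally, $P_n\ge(1-2\beta)^n\bar\pi^{*n}$. The Bretagnolle–Huber inequality $\sum\min(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ gives $1-\mathrm{TV}(P_n,Q_n)\ge e^{-C(D_*+n\beta)}$. Conclude with (4.9). ∎

## 5. Examples

**Example 5.1 (Checking the gap).** If $\pi\ge s\rho$, then $\operatorname{Var}_\pi\chi\ge s\operatorname{Var}_\rho\chi\ge s\max_i\operatorname{Var}\chi_i$. So $\gamma(\pi)\ge s/K$.

More generally, let $r$ be the largest maximal correlation between one attribute and all the others, as in Mossel [17]. Then
$$
\operatorname{Var}_\pi\chi\ge\mathbb E\operatorname{Var}(\chi_i\mid Z_{-i})\ge(1-r^2)\operatorname{Var}\chi_i,
$$
so $\gamma(\pi)\ge(1-r^2)/K$. Maximal correlation tensorizes [20]. The same bound therefore holds for records made of any number of independent copies of $\pi$. For $K=2$, phases close to $1$ also give $\gamma(\pi)\le1-r$.

**Example 5.2 (Pairwise independent attributes).** On three copies of the circle $\mathbb R/\mathbb Z$, let $\pi$ have density proportional to $|z_1+z_2+z_3|^{-a}$. Here $|\cdot|$ is the distance to $0$, and $1/2<a<1$. The attributes are pairwise independent, and the density is bounded below. Since $\pi(p_{[3]}>s)\asymp s^{-(1-a)/a}$ for large $s$, both $\mathcal J_n$ and $\mathcal R_n$ have order $1+n^{3-2/a}$. Hence
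$$
1+\mathrm{KL}(P_n\|Q_n)\asymp1+n^{3-2/a},
$$
with constants depending on $a$. Dependence is consistently detectable exactly when $a>2/3$.

**Example 5.3 (Groups).** Let $\pi$ be uniform on the solutions of $z_1z_2z_3=1$ in a nontrivial finite group $G$. Suppose that $G$ is perfect, so that its nontrivial irreducible representations have dimension at least two. The convolution inequality of [1, 10] then gives $|\mathbb E_\pi f_1f_2f_3|\le2^{-1/2}\prod_i\|f_i\|_2$ for centered $f_i$.

Put $m_i=\mathbb E\chi_i$ and $v_i=1-|m_i|^2$. Pairwise independence and Cauchy–Schwarz give
$$
|\mathbb E_\pi\chi|\le|m_1||m_2|+\sqrt{v_1v_2/2}\le\sqrt{1-v_1/2}.
$$
By symmetry, $\gamma(\pi)\ge1/6$. Uniformly over all such groups and all $n$,
$$
1+\mathrm{KL}(P_n\|Q_n)\asymp1+n\log(1+|G|/n^2).
$$
For a sequence of perfect groups, dependence is consistently detectable exactly when $|G|/n\to\infty$.

The cyclic group of the same order has the same $\mathcal J_n$ and $\mathcal R_n$, and its attributes are also pairwise independent. There the product of all entries shows that $\mathrm{TV}(P_n,Q_n)\ge1-1/|G|$ for every $n$. So the gap condition cannot be removed from Theorem 3.1(ii) or Corollary 3.2, nor replaced by a condition on pairs.

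## 6. Conclusion

Under a phase gap, the dependence that survives decoupling is determined up to constants by $\mathcal J_n$, on any spaces and at any sample size. For a fixed coupling, detectability is determined with no gap condition. These results say when the independence model for marginal data is harmless, and when the columns themselves reveal dependence.

Three questions remain open here. First, the bounds on $1-\mathrm{TV}$ are exponential on one side and polynomial on the other, so they do not determine the error exponent. Second, we have not characterized varying laws whose gap tends to zero, and we do not claim that $\Gamma(\gamma)$ is optimal. Third, the constants depend on $K$, and tables with a growing number of columns would need a separate analysis.

## Appendix A: Proof of the comparison lemma

Assume (4.3) and (4.5). Let $\lambda=\pi_g+\sigma$, and let $q_S$ be the density of its $S$-marginal with respect to $\mu^S$. Then $\theta\le N\lambda$ and $q_{\{i\}}\le2$. Since $q_S\le p_S\mathbf 1\{p_S\le n_0^{|S|-1}\}+\alpha^{-K}$,
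$$
q_S\le Cn_0^{|S|-1}\quad(|S|\ge1),\qquad\|q_S\|_2^2\le C\beta\,n_0^{|S|-1}\quad(|S|\ge2).\tag{A.1}
$$

For $x\in\mathcal X_i$, let $k_x(y)=\pi_g(x,y)/\mu(x)$, a measure on the other $K-1$ coordinates. Write its mass as $1-b(x)$, so that $\int b\,d\mu^i\le2\beta$. All lists below have at most $3K$ entries. Define
$$
\varepsilon(\xi)=\sum_{x\in\xi}b(x)+\sum_Bn_0^{1-|B|}q(\xi_B).
$$
The second sum runs over sublists with at least two entries, all in distinct columns, and $q$ is the marginal density for those columns. Then $\varepsilon\le C$, and $\varepsilon$ increases when entries are added.

**Lemma A.1.** *For a list $\xi$ and a record $z$,*
$$
\big|\|a_\xi\psi\|^2-1\big|\le C\varepsilon(\xi),\qquad\|a_{\xi+z}\psi-a_\xi\psi\|^2\le3\|a_z\psi-\psi\|^2+C\varepsilon(\xi+z).
$$

*Proof.* In (4.4), a singleton $x$ has mass in $[1-b(x),1]$. A larger block has mass at most $n_0^{1-|B|}q(\xi_B)\le C$. This gives the first bound.

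Let $\nu$ be the convolution of the $\theta^x$ over $x\in\xi$. It has mass at most one. By (4.4),
$$
\|P^{\xi+z}-P^z*\nu\|_1+\|P^\xi-P*\nu\|_1\le C\varepsilon(\xi+z).
$$
For finite measures, squared Hellinger distance is at most $\ell^1$ distance, and it does not increase under convolution with $\nu$. The triangle inequality gives the second bound. ∎

Given $x$, let $Y,Y'$ be independent with law $k_x$, each being the empty list with probability $b(x)$. Put
$$
\bar\varepsilon(\xi,x)=\mathbb E\,\varepsilon(\xi+x+Y+Y').
$$

**Lemma A.2.** *With $z_{<i}=(z_1,\dots,z_{i-1})$, we have $\int\bar\varepsilon(z_{<i},z_i)\,d\lambda(z)\le C\beta$ for each $i$.*

*Proof.* Write $x=z_i$. Under $\lambda$ and the two kernels, each entry in column $j$ has distribution at most $2\mu^j$. So the terms involving $b$ contribute $O(\beta)$.

Fix a sublist $B$ with column set $S$, and let $f$ be its density with respect to $\mu^S$. Its contribution is $n_0^{1-|B|}\int q_Sf\,d\mu^S$. By (A.1) and Cauchy–Schwarz, it suffices to show that $\|f\|_2^2\le C\beta n_0^{|B|-1}$.

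Let $A_1,\dots,A_s$, with $1\le s\le3$, be the nonempty column sets that $B$ takes from $z_{<i}$, $Y$ and $Y'$. Put
$$
f_l=q_{\{i\}\cup A_l},\qquad F_l(x)=n_0^{-|A_l|}\|f_l(x,\cdot)\|_2^2.
$$
By (A.1), $F_l\le C$ and $\int F_l\,d\mu^i\le C\beta$. There are three cases.

- If $B$ contains $x$, then $f\le2\prod_lf_l$. Hence $\|f\|_2^2\le4n_0^{|B|-1}\int\prod_lF_l\,d\mu^i$.
- If $B$ omits $x$ and $s=1$, then $f\le2q_{A_1}$, and (A.1) applies.
- If $B$ omits $x$ and $s\ge2$, then $f\le2\int\prod_lf_l\,d\mu^i(x)$. Cauchy–Schwarz gives $f^2\le4q_{A_1}\int f_1\prod_{l\ge2}f_l^2\,d\mu^i(x)$. Since $q_{A_1}\le Cn_0^{|A_1|-1}$, integration gives $\|f\|_2^2\le Cn_0^{|B|-1}\int\prod_{l\ge2}F_l\,d\mu^i$.

Each case gives the required bound. ∎

*Proof of Lemma 4.4.* The first assertion follows from Lemma A.1 and Lemma A.2 with $i=K$. For the second, define
$$
T_x=\sum_yk_x(y)\,a_y^*,\qquad h(x)=\sum_yk_x(y)\|a_{x+y}\psi-\psi\|^2.
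$$
Then $\int h\,d\mu^i=\mathcal E(\pi_g)$. Every vector below decays faster than any power of $|\eta|$, so all the operators may be applied to it. Fix $x$ and a list $\xi$ with fewer than $K$ entries. Write $v=a_\xi\psi$, $\bar\varepsilon=\bar\varepsilon(\xi,x)$ and $\omega=\bar\varepsilon+h(x)$.

**Step 1: norms.** We claim that
$$
\|T_x^jv\|^2\le1+C\bar\varepsilon\quad\text{for }j=1,2.\tag{A.2}
$$
Let $k=k_x^{\otimes j}$, a measure on lists. Then
$$
\|T_x^jv\|^2=\sum_{y,y'}k(y)k(y')\langle v,a_ya_{y'}^*v\rangle.
$$
Move all adjoints to the left, using $[a_w,a_{w'}^*]=\mathbf 1_{\{w=w'\}}/(N\mu(w))$. This produces one term for each partial matching between the entries of $y$ and those of $y'$.

The empty matching contributes
$$
\Big\|\sum_yk(y)a_yv\Big\|^2\le\sum_yk(y)\|a_{\xi+y}\psi\|^2\le1+C\bar\varepsilon,
$$
by Lemma A.1. Consider a matching between nonempty sublists $A$ and $A'$. The remaining inner product is at most $C$, again by Lemma A.1. Write $k_A$ for the marginal density of $k$ on $A$. By Cauchy–Schwarz, this matching contributes at most
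$$
CN^{-|A|}\big(\|k_A\|_2^2+\|k_{A'}\|_2^2\big).
$$
For $j=1$ we have $k_A\le q(x,\cdot)$, so
$$
N^{-|A|}\|k_A\|_2^2\le\sum_yk_x(y)\,n_0^{-|A|}q(x,y_A)\le\bar\varepsilon.
$$
For $j=2$, the left side is a product of two such factors, with a factor at most one for an empty part. Since $\bar\varepsilon\le C$, (A.2) follows.

**Step 2: $T_x$ approximates $a_x$ on $v$.** By Lemma A.1 and polarization,
$$
\langle a_xv,T_xv\rangle=\sum_yk_x(y)\langle a_{\xi+x+y}\psi,a_\xi\psi\rangle\ge1-C\omega.
$$
Also $\|a_xv\|^2\le1+C\bar\varepsilon$. Together with (A.2), this gives
$$
\|a_xv-T_xv\|^2\le C\omega,\qquad\|T_xv\|^2\ge2\langle a_xv,T_xv\rangle-\|a_xv\|^2\ge1-C\omega.\tag{A.3}
$$

**Step 3: the random phase.** Give $\zeta\in\mathbb C^{\mathcal X}$ the standard complex Gaussian law. The monomials $\zeta^\eta/\sqrt{\eta!}$ are orthonormal. So
$$
Uf=\sum_\eta f(\eta)\,\zeta^\eta/\sqrt{\eta!}
$$
is an isometry into $L^2$, and it turns $a_w^*$ into multiplication by $\zeta_w/\sqrt{N\mu(w)}$. Hence $UT_x=\phi_xU$ for a polynomial $\phi_x(\zeta)$.

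Put $\chi_x=\phi_x/|\phi_x|$, with value $1$ where $\phi_x=0$. It does not depend on $\xi$. Since $|\phi_x-\chi_x|\le\big||\phi_x|^2-1\big|$, (A.2), (A.3) and Lemma A.1 give
$$
\|(\phi_x-\chi_x)Uv\|^2\le\|T_x^2v\|^2-2\|T_xv\|^2+\|v\|^2\le C\omega.
$$
Therefore $\|Ua_xv-\chi_xUv\|^2\le C\omega$.

For each $\zeta$, the function $\chi(z)=\prod_i\chi_{z_i}$ is a phase. Apply the last bound with $(\xi,x)=(z_{<i},z_i)$ for $i=1,\dots,K$, and telescope using $|\chi_x|=1$. Lemma A.2 gives
$$
\int\|Ua_z\psi-\chi(z)U\psi\|^2\,d\lambda(z)\le C\big(\mathcal E(\pi_g)+\beta\big).\tag{A.4}
$$

**Step 4: using the gap.** Apply (4.3) for each $\zeta$. Integrate against the probability measure with density $|U\psi|^2$ relative to the Gaussian law. Since $\pi-\pi_g$ has mass at most $2\beta$,
$$
\gamma\int\|(\chi(z)-1)U\psi\|^2d\sigma(z)\le\int\|(\chi(z)-1)U\psi\|^2d\pi_g(z)+8\beta.
$$
By (A.4), the right side is at most $C(\mathcal E(\pi_g)+\beta)$. By (A.4) again, $\mathcal E(\sigma)$ is at most twice the integral on the left plus $C(\mathcal E(\pi_g)+\beta)$. This proves the lemma. ∎

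## Appendix B: The comparison measure for a fixed coupling

Here the spaces are Polish, and constants may depend on $\pi$.

**Lemma B.1.** *Suppose that $\pi\ll\rho$, that $p_S\in L^2(\mu^S)$ for $|S|=2$, and that $\pi$ has no additive relation. Then some box mixture $\sigma$ with $D_*<\infty$ satisfies (4.3) for some $\gamma>0$.*

*Proof.* View phases as tuples $(\chi_i)$, forming a group with the metric of $\bigoplus_iL^2(\mu^i)$. Let $\Lambda$ be the subgroup on which $\chi(Z)=1$ $\pi$-almost surely. Let $\Lambda_0\subseteq\Lambda$ consist of the elements whose factors are all constant.

**Step 1: compactness.** Suppose that $\|\chi-1\|_{L^2(\pi)}\to0$ along a sequence. Then
$$
\bar\chi_i-\mathbb E_\pi\Big[\prod_{j\ne i}\chi_j\,\Big|\,Z_i\Big]\to0\quad\text{in }L^2(\mu^i).
$$
Approximate $p_{[K]}$ in $L^1(\rho)$ by finite sums of products. This shows that the conditional expectations lie in a relatively compact subset of $L^1(\mu^i)$. They are bounded by one, so the same holds in $L^2$. Thus a subsequence converges to an element of $\Lambda$. In particular, $\Lambda$ is compact.

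**Step 2: a gap near the identity.** On tuples of centered functions, $\operatorname{Var}_\pi\sum_if_i(Z_i)$ is the quadratic form of the identity plus a Hilbert–Schmidt operator. It has no kernel, so it is at least $\kappa\sum_i\|f_i\|_2^2$ for some $\kappa>0$.

Let $(\chi_i)\to(1,\dots,1)$. Multiply the factors by unimodular constants so that $\mathbb E\chi_i\ge0$, and put $v_i=\chi_i-1$. Then $v_i\to0$ and $\|v_i\|_2^2\le2\operatorname{Var}\chi_i$. Also
$$
\chi=1+\sum_iv_i+O\Big(\sum_{i<j}|v_i||v_j|\Big).
$$
For every $L>0$, since $|v_i|\le2$,
$$
\mathbb E_\pi|v_i|^2|v_j|^2\le L\|v_i\|_2^2\|v_j\|_2^2+4\big\|p_{\{i,j\}}\mathbf 1_{\{p_{\{i,j\}}>L\}}\big\|_2\|v_i\|_2\|v_j\|_2.
$$
The remainder therefore has squared norm $o(V(\chi))$. Hence, in a neighborhood of the identity,
$$
\operatorname{Var}_\pi\chi\ge\tfrac\kappa2V(\chi).\tag{B.1}
$$

**Step 3: the measure $\sigma$.** By (B.1), $\Lambda_0$ is open in the compact group $\Lambda$, so $\Lambda/\Lambda_0$ is finite. Every element of $\Lambda$ has a power in $\Lambda_0$, so its factors take finitely many values. Up to null sets, $\Lambda$ thus generates a finite partition $\mathcal F_i$ of each $\mathcal X_i$. Put
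$$
\sigma=\sum_{\mathcal B}\pi(\mathcal B)\,\rho(\cdot\mid\mathcal B),
$$
where $\mathcal B$ runs over the products of cells with $\pi(\mathcal B)>0$. This is a box mixture, and every $\chi\in\Lambda$ equals $1$ $\sigma$-almost surely.

Suppose that (4.3) fails for every $\gamma>0$. Then $\|\chi-1\|_{L^2(\pi)}/\|\chi-1\|_{L^2(\sigma)}\to0$ along a sequence. By Step 1, a subsequence converges to an element of $\Lambda$. Dividing by that element changes neither norm, so we may assume that the limit is the identity. Then (B.1) and (2.1) bound the ratio away from zero, a contradiction.

**Step 4: $D_*<\infty$.** Given the counts of the cells, $\sigma^{*M}$ and $\rho^{*M}$ have the same conditional law. So it suffices to compare the counts. Omit one cell in each column, and let $d=\sum_i(|\mathcal F_i|-1)$.

Under $\sigma^{*M}$, the counts are a sum of $M$ i.i.d. vectors in $\mathbb Z^d$. Their covariance is nonsingular, because $\pi$ has no additive relation. Every point therefore has probability at most $CM^{-d/2}$ [18, §7].

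Let $\hat\mu^i$ be the vector of cell frequencies in column $i$, and regard $\mu^i$ as a measure on cells. By Stirling's formula, a count vector has $\rho^{*M}$-probability at least
$$
C^{-1}M^{-d/2}\exp\Big(-M\sum_i\mathrm{KL}(\hat\mu^i\|\mu^i)\Big).
$$
Each column is an i.i.d. sample under $\sigma^{*M}$, so $M\,\mathbb E\,\mathrm{KL}(\hat\mu^i\|\mu^i)\le M\,\mathbb E\,\chi^2(\hat\mu^i\|\mu^i)=|\mathcal F_i|-1$. Hence $\mathrm{KL}(\sigma^{*M}\|\rho^{*M})\le2\log C+d$ for all $M\ge1$. ∎
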